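# Admissible minimax estimation of a multivariate normal mean under several quadratic losses at once

Claude

*Autonomous unpublished manuscript*

A single estimator of a $p$-variate normal mean ($p\ge 3$, covariance matrix known) is required to be minimax under each of $k$ given quadratic losses. For $k\ge2$, it is shown that every set of $k$ positive definite losses has an admissible estimator of this kind if and only if $p\ge 4k-2$, and a proper Bayes one if and only if $p\ge 4k$. Singular losses with positive definite sum are also treated. An explicit estimator is admissible and minimax under all of them if the sum of any $j\ge1$ of the loss matrices has rank at least $4j-1$. It is proper Bayes if this rank is always at least $4j+1$.

*AMS subject classifications.* Primary 62C15; Secondary 62C20, 62F10, 62H12.

*Key words and phrases.* Admissible, jointly minimax, normal mean, proper Bayes, several quadratic losses.

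## 1. Introduction

Suppose that $X$ is normal in $R^p$, $p\ge3$, with unknown mean $\theta$ and known nonsingular covariance matrix $\Sigma$. One estimate $\delta(X)$ is to be reported to $k$ users. The $i$th user has loss $(\delta-\theta)^tQ_i(\delta-\theta)$ and risk $R_i(\theta,\delta)$. Throughout, the $Q_i$ are nonnegative definite and their sum is positive definite. Call $\delta$ *jointly minimax* if $R_i(\theta,\delta)\le \operatorname{tr}(\Sigma Q_i)$ for all $\theta$ and $i$. *Admissible* will mean admissible under a positive definite quadratic loss; it does not matter which one (see Section 3).

For $k=1$, Berger (1976), extending Strawderman (1971), obtained minimax estimators which are admissible when $p\ge3$ and proper Bayes when $p\ge5$. His prior is built from the loss matrix. Yet neither the posterior mean nor admissibility depends on that matrix; only minimaxity does. One may therefore ask how many arbitrary losses a single prior can serve, and what becomes of the numbers 3 and 5.

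Improvement on $X$ under a class of quadratic losses was studied by Brown (1975) and Shinozaki (1980), and, for a matrix of means, by Matsuda and Strawderman (2022). A result of Eldan, Nazarov and Peres (2018), which answers a question of Peres, Popov and Sousi (2013) on random walks, implies that $X$ can be improved under any $p-1$ positive definite losses at once. This argument rests on a trace condition, of the kind by which Berger (1980) checked the minimaxity of generalized Bayes estimators. It does not yield admissibility. Indeed, in every dimension there are two losses for which the trace condition holds only with too little shrinkage for admissibility (Section 4).

It is shown here that, for $k\ge2$ arbitrary positive definite losses, the numbers 3 and 5 become exactly $4k-2$ and $4k$. For singular losses the answer is a condition of the type in Hall's marriage theorem. Let $E_i$ be the range of $Q_i$, and define

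$$d(J)=\dim\sum_{i\in J}E_i,\qquad s=\min_{\emptyset\ne J\subset\{1,\dots,k\}}\{d(J)-4|J|\}. \tag{1}$$

For instance, if each user puts positive weights on some of the coordinates, then $d(J)$ counts the coordinates that matter to someone in $J$. An admissible jointly minimax estimator exists if $s\ge-1$, and a proper Bayes one if $s\ge1$. Conversely, let the ranges be given, each of dimension at least 3. If $s\le-3$, the matrices can be chosen so that no admissible jointly minimax estimator exists. If $s\le-1$, they can be chosen so that no proper Bayes one exists. The borderline values, $s=-2$ for admissibility and $s=0$ for propriety, are decided here only for positive definite losses.

## 2. A class of jointly minimax estimators

Replacing $X$ by $\Sigma^{-1/2}X$ and $Q_i$ by $\Sigma^{1/2}Q_i\Sigma^{1/2}$ does not change the numbers $d(J)$. It will thus be assumed that $\Sigma=I$. Let $\phi_V$ be the $N(0,V)$ density, let $\phi=\phi_I$, and let $Z$ be a standard normal vector. The letters $c$ and $C$ denote positive constants which may change from line to line. Put $L_iu=\operatorname{tr}(Q_i\nabla^2u)$, where $\nabla^2u$ is the Hessian matrix. Then

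$$\frac{\partial}{\partial\lambda}\,\phi_{V+\lambda Q_i}=\tfrac12L_i\phi_{V+\lambda Q_i}. \tag{2}$$

A nonzero measure $\pi$ with everywhere finite marginal $m=\phi*\pi$ has the generalized Bayes estimator $\delta_\pi(x)=x+\nabla\log m(x)$. This estimator is proper Bayes if $\pi$ is finite.

Let $v\ge0$ be a measurable function for which $u=\phi_{2I}*v$ is positive and finite, and set

$$\delta(X)=X+2\nabla\log u(X). \tag{3}$$

**THEOREM 1.** *The estimator* (3) *is generalized Bayes, with marginal $m=u^2$, for the prior density*

$$\pi(\theta)=E\{v(\theta+Z)\,v(\theta-Z)\}.$$

*It is jointly minimax if*

(i) *$L_iu\le0$ for $i=1,\dots,k$, and*

(ii) *the entries of $\nabla u/u$ and $\nabla^2u/u$ are bounded by a polynomial.*

PROOF. Completing the square gives

$$2^p\,\phi_{2I}(x-\theta-z)\,\phi_{2I}(x-\theta+z)=\phi(x-\theta)\,\phi(z).$$

Write $u(x)^2$ as a double integral, and substitute $\theta+z$ and $\theta-z$ for the two variables. The Jacobian is $2^p$, so that $u^2=\phi*\pi$.

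Let $g=2\nabla\log u$. Condition (ii) justifies the integration by parts of Stein (1981), which gives

$$R_i(\theta,\delta)-\operatorname{tr}Q_i=E_\theta\{2\operatorname{div}(Q_ig)+g^tQ_ig\}=4E_\theta\{L_iu(X)/u(X)\}. \tag{4}$$

The conclusion follows from (i). □

The use of a superharmonic square root of the marginal is due to Stein (1981). For Bayes constructions based on it, see Fourdrinier, Strawderman and Wells (1998) and Bhagwat, Strawderman and George (2026).

The next lemma is a partial converse. Its part (a) is essentially in Brown (1971), and part (b) uses the information inequality in the manner of Stein (1956).

**LEMMA 1.** *Suppose that $\delta_\pi$ is jointly minimax.*

(a) *The function $g=\nabla\log m$ is bounded.*

(b) *There is a smooth $w>0$ such that $L_iw\le0$ for all $i$, the first and second derivatives of $\log w$ are bounded, and $cw^2\le m\le Cw^2$.*

PROOF. Since $\sum Q_i$ is positive definite, $E_\theta|\delta_\pi-\theta|^2\le C$ for all $\theta$. Also $\delta_\pi$ is the gradient of the convex function $\log m(x)+|x|^2/2$. Hence $z^tg(x)\le z^t\{\delta_\pi(x+z)-x\}$ for all $x$ and $z$. Taking positive parts and expectations gives

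$$(2\pi)^{-1/2}|g(x)|=E\{Z^tg(x)\}_+\le p^{1/2}\{E|\delta_\pi(x+Z)-x|^2\}^{1/2}\le C .$$

This proves (a).

To prove (b), put $\psi=\phi*\log m$ and $w=e^{\psi/2}$. By (a), the functions $\psi-\log m$, $\nabla\psi(\theta)=Eg(\theta+Z)$ and $\nabla^2\psi(\theta)=E\{g(\theta+Z)Z^t\}$ are all bounded. Jensen's inequality gives

$$0\ge R_i(\theta,\delta_\pi)-\operatorname{tr}Q_i=2E\{Z^tQ_ig(\theta+Z)\}+E_\theta\{g^tQ_ig\}\ge 2L_i\psi+\nabla\psi^tQ_i\nabla\psi .$$

The last expression equals $4L_iw(\theta)/w(\theta)$. □

## 3. Admissible jointly minimax estimators

Recall first why admissibility does not depend on the loss matrix (see Rao (1976)). Let $\delta$ have finite risk, and suppose that $\delta+\eta$ dominates it under a nonnegative definite $Q$. Given a positive definite $Q_0$, choose $c>0$ with $cQQ_0^{-1}Q\le Q$. The risk difference between $\delta+cQ_0^{-1}Q\eta$ and $\delta$ under $Q_0$ is then at most $c$ times the original risk difference. Thus admissibility under one positive definite loss implies admissibility under every quadratic loss.

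The following results of Brown (1971, Theorems 3.1.1, 4.3.1 and 5.1.1) will be used.

(B1) Every admissible estimator equals some $\delta_\pi$ almost everywhere.

(B2) If $\nabla\log m$ is bounded, then $\delta_\pi$ is admissible if and only if $\inf_j\int|\nabla j|^2m\,dx=0$. The infimum is over Lipschitz functions $j$ of compact support with $j\ge1$ on the unit ball.

For real $\sigma$, define

$$\mu_\sigma=\int(1+|x|)^\sigma m(x)\,dx .$$

When $\sigma\ge0$, this is finite exactly when $\pi$ is a finite measure with a finite absolute moment of order $\sigma$.

**LEMMA 2.** *If $\delta_\pi$ is jointly minimax and $\mu_{-2}<\infty$, then $\delta_\pi$ is admissible.*

PROOF. By Lemma 1(a), (B2) applies. For $r\ge1$, let $j(x)=\min\{1,(2-|x|/r)_+\}$. Then

$$\int|\nabla j|^2m\,dx\le9\int_{|x|>r}(1+|x|)^{-2}m\,dx,$$

which tends to 0 as $r\to\infty$. □

It remains to choose $v$. For $\lambda\in(0,\infty)^k$, put $S_\lambda=\sum\lambda_iQ_i$, and let

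$$h(x)=\int_{(0,\infty)^k}\phi_{S_\lambda}(x)\,d\lambda . \tag{5}$$

When $k=1$, this is a multiple of $\|x\|^{2-p}$, where $\|x\|^2=x^tQ_1^{-1}x$ is the norm of Berger (1976). For positive definite losses, $h$ is the convolution of the $k$ functions of this kind. It is the potential kernel of additive Brownian motion; see Khoshnevisan (2002). The reason for using it is that a convolution of positive functions is superharmonic for $L_i$ as soon as one factor is.

With $v=h$, the estimator (3) is, in the original coordinates,

$$\delta(X)=\left(I-2\Sigma\,\frac{\int V_\lambda^{-1}\,\phi_{V_\lambda}(X)\,d\lambda}{\int\phi_{V_\lambda}(X)\,d\lambda}\right)X,\qquad V_\lambda=2\Sigma+\sum_{i=1}^k\lambda_i\,\Sigma Q_i\Sigma . \tag{6}$$

**THEOREM 2.** *Assume that $s\ge-1$, and let $\delta$ be given by* (6).

(a) *$R_i(\theta,\delta)<\operatorname{tr}(\Sigma Q_i)$ for all $\theta$ and $i$.*

(b) *$\delta$ is admissible.*

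(c) *If $s\ge1$, then $\delta$ is proper Bayes, and its prior has finite moments of all orders $0\le\sigma<s$.*

PROOF. Take $\Sigma=I$, so that $V_\lambda=2I+S_\lambda$ and $u=\int\phi_{V_\lambda}\,d\lambda$. Write $T=1+\max\lambda_i$. It will first be shown that

$$\det V_\lambda\ge c\,T^{s}\prod_{i=1}^k(1+\lambda_i)^4 . \tag{7}$$

Relabel so that $\lambda_1\ge\dots\ge\lambda_k$. Put $d_j=d(\{1,\dots,j\})$ and $\ell_j=\log(1+\lambda_j)$, with $d_0=0$ and $\ell_{k+1}=0$. Since $V_\lambda\ge2I+\lambda_j(Q_1+\dots+Q_j)$, at least $d_j$ characteristic roots of $V_\lambda$ are no smaller than $c(1+\lambda_j)$. Now $d_k=p$ and $d_j\ge4j+s$, so summation by parts gives

$$C+\log\det V_\lambda\ge\sum_{j=1}^k(d_j-d_{j-1})\ell_j=\sum_{j=1}^kd_j(\ell_j-\ell_{j+1})\ge s\ell_1+4\sum_{j=1}^k\ell_j .$$

There are only finitely many orderings, and (7) follows.

To prove (a), note that (7) and $s\ge-1$ imply $\det V_\lambda\ge c\prod(1+\lambda_i)^3$. Hence $\sup_x\phi_{V_\lambda}(x)$ is integrable in $\lambda$, and $u$ is finite. Since $V_\lambda^{-1}\le I/2$, the first and second derivatives of $\phi_{V_\lambda}$ are bounded by $C(1+|x|^2)\phi_{V_\lambda}(x)$. This permits differentiation under the integral sign and verifies condition (ii) of Theorem 1. Using (2) and integrating out $\lambda_i$ gives

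$$L_iu(x)=-2\int\phi_{V_\lambda}(x)\big|_{\lambda_i=0}\ \prod_{j\ne i}d\lambda_j<0 .$$

Part (a) now follows from (4).

To prove (b) and (c), it suffices, by Lemma 2, to show that $\mu_\sigma<\infty$ for $-2\le\sigma<s$. Let $W$ be $N(0,V_\lambda/2)$. Then

$$\int(1+|x|)^\sigma\phi_{V_\lambda}(x)^2\,dx=(4\pi)^{-p/2}(\det V_\lambda)^{-1/2}\,E(1+|W|)^\sigma .$$

The last expectation is at most $CT^{\sigma/2}$. For $\sigma\ge0$, this is because $V_\lambda\le CTI$. For $-2\le\sigma<0$, observe that $d_1\ge4+s\ge3$. Thus $|W|^2$ is stochastically larger than $cT\chi^2_3$, and $E(\chi_3^2)^{\sigma/2}$ is finite.

Minkowski's integral inequality and (7) now give

$$\mu_\sigma^{1/2}\le\int\left\{\int(1+|x|)^\sigma\phi_{V_\lambda}^2\,dx\right\}^{1/2}d\lambda\le C\int T^{-(s-\sigma)/4}\prod_{i=1}^k(1+\lambda_i)^{-1}\,d\lambda .$$

The right side is finite, since $T\ge\prod(1+\lambda_i)^{1/k}$. □

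For positive definite losses, $s=p-4k$. Theorem 2 then gives admissibility for $p\ge4k-1$ and propriety for $p\ge4k+1$. When $k\ge2$, one dimension can be saved in each case, because $h$ is then strictly superharmonic for every $L_i$. The device of raising a strict homogeneous supersolution to a power slightly above one is also used by Armstrong, Sirakov and Smart (2011).

Fix a smooth, concave, nondecreasing function $f$ on $[0,\infty)$ such that $f(y)=y$ for $y\le1$ and $f$ is constant for large $y$.

**THEOREM 3.** *Assume that $k\ge2$, that $p\ge4k-2$, and that every $Q_i$ is positive definite. Let $\delta$ be given by* (3), *with $v=f(h^\beta)$. If $\beta>1$ is sufficiently close to* 1, *then the following hold.*

(a) *$\delta$ is jointly minimax and admissible.*

(b) *If $p\ge4k$, then $\delta$ is proper Bayes, and its prior has a finite moment of order $p-4k$.*

PROOF. The assumptions imply $p>2k$. In (5), write $\lambda=\tau\omega$, where $\tau=\sum\lambda_i$ and $\omega$ lies in the unit simplex. Integrating over $\tau$ gives

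$$h(x)=c\int(\det S_\omega)^{-1/2}\,(x^tS_\omega^{-1}x)^{k-p/2}\,d\omega .$$

The matrices $S_\omega$ are uniformly positive definite and bounded. Hence, on $x\ne0$, the function $h$ is positive, smooth, and homogeneous of degree $2k-p$.

On compact sets not containing the origin, $\phi_{S_\lambda}$ and its first two derivatives are $O(\min\{1,\tau^{-p/2}\})$. One may therefore differentiate (5) under the integral sign and apply (2). For $x\ne0$ this yields

$$L_ih(x)=-2\int\phi_{S_\lambda}(x)\big|_{\lambda_i=0}\ \prod_{j\ne i}d\lambda_j<0 .$$

The inequality is strict because $k\ge2$, so that $S_\lambda$ remains positive definite when $\lambda_i=0$. Next,

$$L_i(h^\beta)=\beta h^{\beta-2}\{hL_ih+(\beta-1)\nabla h^tQ_i\nabla h\}.$$

The two terms in braces are homogeneous of the same degree. By compactness of the unit sphere, $L_i(h^\beta)\le0$ on $x\ne0$ for every $i$, provided $\beta>1$ is close enough to 1.

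The function $v=f(h^\beta)$ is constant near the origin and equals $h^\beta$ for large $|x|$. It is thus smooth, with bounded first and second derivatives. Since $f'\ge0$ and $f''\le0$, it satisfies $L_iv\le0$. Hence $L_iu=\phi_{2I}*L_iv\le0$.

Put $\gamma=\beta(p-2k)$. Then $v$, and therefore $u$, lies between two positive multiples of $(1+|x|)^{-\gamma}$. The first and second derivatives of $u$ are bounded, so both conditions of Theorem 1 hold. Finally,

$$\mu_{p-4k}\le C\int(1+|x|)^{p-4k-2\gamma}\,dx<\infty,$$

because $p-4k-2\gamma<-p$. This gives (b). Since $p-4k\ge-2$, it also gives (a), by Lemma 2. □

## 4. Losses with no admissible jointly minimax estimator

The negative results come from a lower bound for the marginal of any jointly minimax $\delta_\pi$. Fix a nonempty set $J$ of losses, each of rank at least 3. Put $E=\sum_{i\in J}E_i$ and $d=d(J)$. Regard the $Q_i$, $i\in J$, as operators on $E$, where $S=\sum_{i\in J}Q_i$ is positive definite. Define

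$$H_i=2\Big/\int_0^\infty\det(I+\lambda S^{-1}Q_i)^{-1/2}\,d\lambda,\qquad \Gamma=\sum_{i\in J}H_i . \tag{8}$$

**LEMMA 3.** *Suppose that $\delta_\pi$ is jointly minimax.*

(a) *$m(y+z)\ge c(1+|y|)^{-2\Gamma}$ for all $y\in E$ and $|z|\le1$.*

(b) *If $2\Gamma\le d+\sigma$, then $\mu_\sigma=\infty$.*

(c) *If $2\Gamma<d-2$, then $\delta_\pi$ is inadmissible.*

PROOF. Let $w$ be as in Lemma 1. For $i\in J$, the operator $L_i$ involves only derivatives along $E$, so the restriction of $w$ to $E$ satisfies $L_iw\le0$. In the proof of (a), all integrals and normal densities are taken on $E$. The function $w$ and its first two derivatives grow at most exponentially, which justifies the differentiations and integrations by parts.

For positive definite $V$, set

$$N(V)=\int w\,\phi_V,\qquad M_i(V)=-\int(L_iw)\,\phi_V\ge0 .$$

By (2), the derivative of $N(V+\lambda Q_i)$ in $\lambda$ is $-\frac12M_i(V+\lambda Q_i)$. Moreover $N>0$, and, pointwise,

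$$\phi_{V+\lambda Q_i}\ge\det(I+\lambda V^{-1}Q_i)^{-1/2}\,\phi_V .$$

It follows that

$$N(V)\ge\tfrac12\int_0^\infty M_i(V+\lambda Q_i)\,d\lambda\ge\tfrac12M_i(V)\int_0^\infty\det(I+\lambda V^{-1}Q_i)^{-1/2}\,d\lambda .$$

With $V=\tau S$, this reads $\tau M_i(\tau S)\le H_iN(\tau S)$. Summing over $J$ gives

$$\tau\frac{d}{d\tau}N(\tau S)=-\frac\tau2\sum_{i\in J}M_i(\tau S)\ge-\frac\Gamma2N(\tau S).$$

Therefore

$$N(\tau S)\ge N(S)\,\tau^{-\Gamma/2},\qquad\tau\ge1 . \tag{9}$$

Again by (2), $(\phi_{\tau S}*w)(y)$ is nonincreasing in $\tau$, and it tends to $w(y)$ as $\tau\to0$. Given $y\in E$, choose $\tau=1+y^tS^{-1}y$. The inequality $(x-y)^tS^{-1}(x-y)\le2x^tS^{-1}x+2\tau$ shows that

$$\phi_{2\tau S}(x-y)\ge2^{-d/2}e^{-1/2}\phi_{\tau S}(x).$$

Combining this with (9),

$$w(y)\ge(\phi_{2\tau S}*w)(y)\ge cN(\tau S)\ge c(1+|y|)^{-\Gamma}.$$

Part (a) follows, since $m\ge cw^2$ and $\log m$ is Lipschitz.

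Part (b) is obtained by integrating (a) over $y\in E$ and over $z\in E^\perp$ with $|z|\le1$.

To prove (c), let $j$ be as in (B2). Let $e$ be a unit vector in $E$, and let $z\in E^\perp$ with $|z|\le\frac12$. Along the ray $z+re$, $r\ge\frac12$, the function $j$ falls from at least 1 to 0. For almost every such ray, the Cauchy–Schwarz inequality gives

$$1\le\int_{1/2}^\infty|\nabla j(z+re)|^2\,r^{d-1-2\Gamma}\,dr\ \int_{1/2}^\infty r^{1+2\Gamma-d}\,dr .$$

The second factor is finite. Integrating over $e$ and $z$, and using (a), shows that $\int|\nabla j|^2m\,dx\ge c$, with $c$ independent of $j$. By Lemma 1(a) and (B2), $\delta_\pi$ is inadmissible. □

The losses in the next theorem are nearly concentrated on complementary blocks, as in the example by which Eldan, Nazarov and Peres (2018) showed their bound to be sharp. The blocks are found from the theorem of Rado (1942): *given finitely many subspaces, one vector can be chosen from each so that the chosen vectors are linearly independent, provided that any $j$ of the subspaces span a space of dimension at least $j$.*

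**THEOREM 4.** *Let $E_1,\dots,E_k$ be subspaces of dimension at least* 3 *which together span $R^p$, and let $s$ be given by* (1). *In each of the following cases, there are nonnegative definite matrices $Q_i$ with ranges $E_i$ for which the conclusion holds.*

(a) *If $s\le-3$, no jointly minimax estimator is admissible.*

(b) *If $s\le-1$, no jointly minimax estimator is proper Bayes.*

(c) *If $\sigma\ge0$ and $\sigma>s$, no jointly minimax estimator is Bayes for a proper prior with a finite moment of order $\sigma$.*

PROOF. Take $\sigma=-2$ in case (a) and $\sigma=0$ in case (b). In all three cases, then, $\sigma\ge-2$ and $\sigma>s$. By (B1) and Lemma 3, it is enough to find a set $J$ and matrices $Q_i$ for which

$$2\Gamma<d(J)+\sigma . \tag{10}$$

Let $J$ be a minimal nonempty set with $d(J)<4|J|+\sigma$. Write $n=|J|$, $d=d(J)$ and $E=\sum_{i\in J}E_i$. Every nonempty proper subset $J'$ of $J$ satisfies

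$$d(J')\ge4|J'|-2\ge2|J'|. \tag{11}$$

It will be shown that $E$ has a basis which splits into blocks $\mathcal B_i\subset E_i$, $i\in J$, whose sizes $p_i$ satisfy

$$\sum_{i\in J}(p_i-2)_+=(d-2n)_+ . \tag{12}$$

Suppose first that $d\ge2n$. By (11), Rado's theorem applies to the list in which each $E_i$, $i\in J$, appears twice. Extend the resulting $2n$ vectors to a basis of $E$, using vectors from these $E_i$. Every $p_i$ is then at least 2, and (12) holds.

Suppose next that $d<2n$. Then $n\ge2$, and (11) gives $d\ge4n-6$. This forces $n=2$ and $d=3$, so that both subspaces equal $E$. Any basis of $E$, split into blocks of sizes 2 and 1, satisfies (12).

Now let $P_i$ be the orthogonal projection onto $E_i$. For $\varepsilon>0$, define

$$Q_i=\sum_{b\in\mathcal B_i}bb^t+\varepsilon P_i\quad(i\in J),\qquad Q_i=P_i\quad(i\notin J).$$

The range of $Q_i$ is $E_i$. For $i\in J$, as $\varepsilon\to0$, the operator $S^{-1}Q_i$ on $E$ converges to an idempotent of rank $p_i$. By Fatou's lemma, the integral in (8) has lower limit at least $\int_0^\infty(1+\lambda)^{-p_i/2}\,d\lambda$. Thus $\limsup H_i\le(p_i-2)_+$, and (12) gives

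$$\limsup_{\varepsilon\to0}\,2\Gamma\le2(d-2n)_+<d+\sigma .$$

The last inequality holds because $d+\sigma\ge1$ and $d<4n+\sigma$. Hence (10) is satisfied for small $\varepsilon$. □

Theorem 3, together with Theorem 4 for $E_1=\dots=E_k=R^p$, gives the main result.

**COROLLARY.** *Let $k\ge2$ and $p\ge3$.*

(a) *Every set of $k$ positive definite losses has an admissible jointly minimax estimator if and only if $p\ge4k-2$.*

(b) *Every such set has a proper Bayes jointly minimax estimator if and only if $p\ge4k$.*

(c) *For $\sigma\ge0$, the prior in* (b) *can always be chosen with a finite moment of order $\sigma$ if and only if $p\ge4k+\sigma$.*

The case $k=1$ is exceptional. There $\Gamma=p-2$, so Lemma 3(b) excludes proper Bayes minimax estimators of any form when $p\le4$, whatever the loss matrix. In particular, the value $s=0$ does not by itself determine whether a proper prior exists.

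Note that what fails below the threshold can be admissibility alone. For positive definite $B$ and $a>0$, direct calculation shows that $u=(1+x^tBx)^{-a/2}$ satisfies $L_iu<0$ everywhere if and only if

$$(a+2)\operatorname{ch}_{\max}(BQ_i)\le\operatorname{tr}(BQ_i), \tag{13}$$

where $\operatorname{ch}_{\max}$ is the largest characteristic root. By (4), $X+2\nabla\log u(X)$ then dominates $X$ under the $i$th loss. Theorem 1 of Eldan, Nazarov and Peres (2018) shows that, for any $k\le p-1$ positive definite matrices, some $B$ satisfies $\operatorname{tr}(BQ_i)>2\operatorname{ch}_{\max}(BQ_i)$ for all $i$. Consequently, when $k+1\le p\le4k-3$, there are $k$ positive definite losses under which $X$ can be improved simultaneously, but only by inadmissible estimators.

For a concrete case, take $p=4$, $\Sigma=I$, and

$$Q_1=\operatorname{diag}(50,50,1,1),\qquad Q_2=\operatorname{diag}(1,1,50,50).$$

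Condition (13) holds with $B=I$ and $a=0.04$. On the other hand, (8) gives $\Gamma=196/(51\log50)<1$. By (B1) and Lemma 3(c), no admissible estimator is minimax under both losses.

Note finally that (13) could not have produced the positive half of the Corollary, even for $k=2$ and large $p$. By (B2) and the argument for Lemma 3(c), an estimator with bounded $\nabla\log m$ and marginal of order $|x|^{-2a}$ is admissible only if $a+2\ge p/2+1$. Let $P_1$ and $P_2$ be complementary orthogonal projections, each of rank at most $(p+1)/2$. Put $Q_i=P_i+\varepsilon I$, with $0<\varepsilon<1/(2p)$. Given $B$, choose $i$ to maximize $\rho=\operatorname{ch}_{\max}(P_iBP_i)$. Then

$$\operatorname{ch}_{\max}(BQ_i)\ge\rho,\qquad \operatorname{tr}(BQ_i)\le\{(p+1)/2+\varepsilon p\}\rho<(p/2+1)\rho .$$

Thus (13) fails for one of these two losses whenever $a$ is large enough for admissibility. Theorem 3 nevertheless provides an admissible estimator which is minimax under both for every $p\ge6$, and a proper Bayes one for every $p\ge8$.
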